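# Detection delay of adaptive online kernel changepoint detection under location shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The OKAFF detector of Jiang and Bodenham (2026) monitors the squared norm of a weighted kernel mean embedding and tunes its forgetting factor by gradient descent. For a translation-invariant kernel, a location shift leaves the norm of the embedding unchanged. We ask how quickly such a change is nevertheless detected, and how much of the speed is due to adaptation. Let $\Delta$ be the maximum mean discrepancy of the change, and let false alarms be controlled over $N$ observations. With a fixed forgetting factor, the best delay has order $\Delta^{-4}\log N$. With the adaptive forgetting factor, it has order $\Delta^{-2}(\log N)\min\{\log N,\Delta^{-1}\}^{4/3}$, up to a factor $(\log\log N)^2$. The lower bounds hold for all constant control limits, over a range of tunings in which we show that the memory is stable before the change. The gain comes from an abrupt collapse of the memory, which inflates the variance of the statistic. Monitoring the forgetting factor itself attains the optimal order $\Delta^{-2}\log N$, with a distribution-free threshold.

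*Keywords:* Adaptive forgetting factor, detection delay, kernel methods, location shift, online changepoint detection

## 1 Introduction

The theory of online changepoint detection starts with Page (1954). Its central question is how small the delay can be once false alarms are constrained. For known distributions, Lorden (1971) and Lai (1998) show that the answer is asymptotically the logarithm of the time to a false alarm, divided by the Kullback–Leibler divergence.

When the distributions are unknown, kernel methods measure a change by its maximum mean discrepancy (MMD) $\Delta$, the distance between two mean embeddings (Gretton et al., 2012). Li et al. (2019) and Wei and Xie (2026) compare recent windows with blocks of reference data. Keriven et al. (2020) monitor the distance between two exponentially weighted averages with fixed forgetting factors. Kalinke and Gavioli-Akilagun (2025) scan a dyadic grid of windows and prove a delay bound of order $\Delta^{-2}$ times a logarithm, without prior knowledge of $\Delta$. Boniece et al. (2026) treat time series in metric spaces.

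A separate line of work lets the data decide how much of the past to keep. Gradient tuning of the gain of a recursive estimator goes back at least to Benveniste et al. (1990), and Kushner and Yang (1995) analyse it for parameter tracking. Anagnostopoulos et al. (2012) and Bodenham and Adams (2017) develop adaptive forgetting factors for classification and changepoint detection. Jiang and Bodenham (2026) carry these recursions to kernel embeddings in their method OKAFF. Their theorems concern deterministic forgetting factors in the absence of a change, and detection is assessed by experiment. We know of no delay bound for a gradient-tuned forgetting factor.

OKAFF differs from the other kernel methods in that it monitors the norm of one embedding, not the distance between two. Every location shift preserves this norm. All that remains in the mean of the statistic is a temporary dip of depth $\Delta^2/4$, while old and new observations are mixed. This raises the question of why OKAFF detects location shifts, and at what rate.

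We answer the question for the data-driven recursion, with finite-sample bounds. Writing $\Lambda=\log N$, the delays for a norm-preserving change are as follows.

| Monitored quantity | Forgetting factor | Order of the delay |
|---|---|---|
| Squared norm | Fixed | $(\Lambda/\Delta^2)\,\Delta^{-2}$ |
| Squared norm (OKAFF) | Adaptive | $(\Lambda/\Delta^2)\min\{\Lambda,\Delta^{-1}\}^{4/3}$ |
| Forgetting factor | Adaptive | $\Lambda/\Delta^2$ |

Over the tunings of Definition 1, the first rate is sharp and the second is sharp up to a factor $\log^2\Lambda$. When $N$ is polynomial in $1/\Delta$, adaptation therefore reduces the delay from $\Delta^{-4}$ to $\Delta^{-2}$, up to logarithms. The third rate is the known optimal order. What is new there is that the forgetting factor attains it.

The paper proceeds as follows. Section 2 describes the setting, Section 3 states the results, and Section 4 discusses their limits. Section 5 contains the proofs.

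## 2 Preliminaries

### 2.1 Changepoint detection

Under $\mathbb P_k$, the observations $X_1,X_2,\ldots$ are independent, with law $p$ up to time $k$ and law $q$ afterwards. Under $\mathbb P_\infty$ there is no change. Let $(\mathcal F_t)$ be the natural filtration.

Let $\psi$ be a measurable feature map into a separable Hilbert space with $\|\psi(x)\|=1$. Put $Y_t=\psi(X_t)$ and $K(x,y)=\langle\psi(x),\psi(y)\rangle$. This covers the Gaussian kernel, and also its random Fourier features (Rahimi and Recht, 2007) conditionally on the frequencies. Define

$$
\mu_p=\mathbb E_{X\sim p}\psi(X),\quad \theta_p=\|\mu_p\|^2,\quad \nu_p=\operatorname{Var}_{X\sim p}\langle\mu_p,\psi(X)\rangle,\quad \Delta=\|\mu_q-\mu_p\|.
$$

We fix an integer horizon $N\ge3$ and write $\Lambda=\log N$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

### 2.2 The OKAFF recursions

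Starting from $M_0=W_0=0$, OKAFF computes

$$
M_t=\lambda_{t-1}M_{t-1}+Y_t,\quad W_t=\lambda_{t-1}W_{t-1}+1,\quad \bar Y_t=\frac{M_t}{W_t},\quad S_t=\|\bar Y_t\|^2. \tag{1}
$$

Thus $\bar Y_t=\sum_{i\le t}b_{i,t}Y_i$, where $a_{i,t}=\prod_{s=i}^{t-1}\lambda_s$ and $b_{i,t}=a_{i,t}/W_t$. We call $W_t$ the memory. Let $\nabla=\sum_s\partial/\partial\lambda_s$, with the observations held fixed. For $t\ge2$ the forgetting factor is updated by

$$
\lambda_t=\Pi_{[\ell_1,\ell_2]}(\lambda_{t-1}-\eta g_t),\qquad g_t=2\langle\nabla\bar Y_{t-1},\bar Y_{t-1}-Y_t\rangle, \tag{2}
$$

where $\Pi$ denotes projection. We take $0<\ell_1\le1/2$ and $\lambda_0=\lambda_1=\ell_2=1-1/A$, so that $W_t\le A$. The choice $\eta=0$ gives a fixed forgetting factor.

**Definition 1 (Stable tuning).** The pair $(A,\eta)$ is *stable* if

$$
C_0\Lambda\le A\le\sqrt N\qquad\text{and}\qquad 0\le\eta\le\eta_A:=\frac1{\Lambda A^2}.
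$$

Here $C_0$ is a sufficiently large constant. It is absolute, except in Theorem 3.

**Definition 2 (Optimal delay).** Fix $\alpha\in(0,1/4]$. A stable tuning and a closed interval $\mathcal I$ define the stopping time $T=\inf\{t\ge A:S_t\notin\mathcal I\}$. It *attains delay* $n$ if

$$
\mathbb P_\infty(T\le N)\le\alpha\qquad\text{and}\qquad \mathbb P_k(T>k+n)\le\alpha\quad\text{for all }A\le k\le N.
$$

For given $p$ and $q$, let $n_{\rm ad}$ be the smallest delay attained by any such $T$. Let $n_{\rm fix}$ be the smallest delay attained with $\eta=0$.

### 2.3 Norm-preserving changes

A change is *norm-preserving* if $\theta_q=\theta_p$. If $K$ is translation invariant and $q$ is a translate of $p$, then $\theta_q=\theta_p$ and $\nu_q=\nu_p$. This remains exactly true with random Fourier features. For a norm-preserving change,

$$
\|u\mu_p+(1-u)\mu_q\|^2=\theta_p-u(1-u)\Delta^2,\qquad 0\le u\le1. \tag{3}
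$$

At time $t$ the relevant value of $u$ is $u_t=\sum_{i\le \min(k,t)}b_{i,t}$, the weight still carried by pre-change observations.

## 3 Main results

The results are expressed through a signal-to-noise ratio $\rho$, a reaction time $m$ and a factor $R_\rho$:

$$
\rho=\Delta\sqrt{A/\Lambda},\qquad m=A\rho^{-2/3}=\rho^{4/3}\frac{\Lambda}{\Delta^2},\qquad R_\rho=(1+\rho)\sqrt{\log(3+\rho)}. \tag{4}
$$

Under $\mathbb P_\infty$ we set $q=p$ and $\rho=0$.

### 3.1 Behaviour of the forgetting factor

**Theorem 1.** *Let the tuning be stable, and let $k=\infty$ or $A\le k\le N$. There is an event $\mathcal E$ with $\mathbb P_k(\mathcal E)\ge1-1/N$ on which the following hold.*

*(a) $1-\lambda_t\le C/A$ for $t\le\min(k,2N)$, and $1-\lambda_t\le CR_\rho/A$ for $t\le2N$.*

*(b) If $\rho\ge1$, then $W_t\ge cA$ for $k\le t\le k+cm$.*

*(c) If $\rho\ge1$ and $\eta=\eta_A$, then $u_t<1/16$ for some $t\le k+Cm$. Moreover, $W_t\le CA/\rho$ whenever $1/8\le u_{t-1}\le3/4$.*

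Part (a) justifies the word "stable", since the memory stays of order $A$ until the change. Parts (b) and (c) describe the response to the change. After a latency of order $m$, the memory falls by a factor of order at least $\rho$.

### 3.2 Behaviour of the detection statistic

The next result applies to every change, whether or not it preserves the norm.

**Theorem 2.** *There are absolute constants $C_1,C_2$ with the following property. Let the tuning be stable, let $B=C_1\sqrt{\Lambda/A}$, and let $T=\inf\{t\ge A:|S_t-\theta_p|>B\}$. Then $\mathbb P_\infty(T\le2N)\le1/N$, so the average run length is at least $N$. If $\rho\ge C_2$ and $A\le k\le N$, then*

$$
\mathbb P_k(T>k+Cm)\le\frac C\rho\min\Big\{\frac{\Lambda}{\nu_q},\frac1\Delta\Big\}+\frac1N\qquad\text{when }\eta=\eta_A,
$$

$$
\mathbb P_k(T>k+3A)\le\frac{C}{\rho\Delta}+\frac1N\qquad\text{when }\eta=0.
$$

The two terms in the minimum correspond to two ways of leaving the band. The dip in (3) exceeds $B$ once $\rho$ is large compared with $1/\Delta$. The collapse of the memory raises the noise in $S_t$ to order $\sqrt{\rho/A}$, which exceeds $B$ once $\rho$ is large compared with $\Lambda$. In the second case the change is detected through the variance of $S_t$, even though the dip may be far smaller than $B$.

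For norm-preserving changes, these two mechanisms determine the optimal delay.

**Theorem 3.** *Fix $\alpha\in(0,1/4]$ and $\nu>0$. There are $C_0,\Delta_0,c,C>0$, depending only on $\alpha$ and $\nu$, with the following property. For every norm-preserving change with $\nu_p,\nu_q\ge\nu$ and $0<\Delta\le\Delta_0$, and every $N\ge\Delta^{-C_0}$,*

$$
c\,\frac{\Lambda}{\Delta^4}\le n_{\rm fix}\le C\,\frac{\Lambda}{\Delta^4}
$$

*and*

$$
c\,\frac{\Lambda}{\Delta^2}\min\Big\{\frac{\Lambda^{4/3}}{\log^2\Lambda},\,\Delta^{-4/3}\Big\}\le n_{\rm ad}\le C\,\frac{\Lambda}{\Delta^2}\min\big\{\Lambda^{4/3},\,\Delta^{-4/3}\big\}.
$$

In particular, $n_{\rm fix}/n_{\rm ad}\ge c\Delta^{-2/3}$ at every such horizon. In the classical regime where $N\to\infty$ with $\Delta$ fixed, the bounds on $n_{\rm ad}$ match and give the order $\Delta^{-10/3}\log N$.

### 3.3 Monitoring the forgetting factor

Theorem 1 suggests raising the alarm as soon as the forgetting factor leaves its no-change range. This needs no extra computation, and the threshold does not involve $p$.

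**Theorem 4.** *There are absolute constants $C_3,C_4$ with the following property. Let the tuning be stable with $\eta=\eta_A$, and let $T^\lambda=\inf\{t:1-\lambda_t>C_3/A\}$. Then $\mathbb P_\infty(T^\lambda\le2N)\le1/N$ for every $p$. If $\rho\ge C_4$ and $A\le k\le N$, then*

$$
\mathbb P_k\big(k<T^\lambda\le k+C\rho\Lambda/\Delta^2\big)\ge1-1/N.
$$

Choosing $A$ so that $\rho$ is a large constant gives a delay of order $\Lambda/\Delta^2$.

**Example 1 (Gaussian distribution).** Let $K(x,y)=\exp\{-\|x-y\|^2/(2\gamma^2)\}$, $p=\mathcal N(0,I_d)$ and $q=\mathcal N(x_0,I_d)$, with $d$ and $\gamma$ fixed. Then $\nu_p=\nu_q>0$ and

$$
\Delta^2=2(1+2/\gamma^2)^{-d/2}\Big[1-\exp\Big\{-\frac{\|x_0\|^2}{2(\gamma^2+2)}\Big\}\Big].
$$

Let $x_0\to0$, with $N$ a large fixed power of $1/\|x_0\|$. The three detectors then have delays of order at most $\Lambda\|x_0\|^{-4}$, $\Lambda^{7/3}\|x_0\|^{-2}$ and $\Lambda\|x_0\|^{-2}$.

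No stopping time improves on the last order, by the argument of Lai (1998). Suppose that $T$ meets the two requirements of Definition 2 for $N/2\le k\le N$, with $n\le\sqrt N$. Some window $(k,k+n]\subset(N/2,N]$ contains $T$ with $\mathbb P_\infty$-probability at most $N^{-1/2}$. It does so with $\mathbb P_k$-probability at least $1/2$. The data-processing inequality gives $n\|x_0\|^2/2\ge\Lambda/4-\log2$.

## 4 Conclusion

A location shift affects the mean of the OKAFF statistic only at second order. With a fixed forgetting factor, this multiplies the optimal delay by $\Delta^{-2}$. Gradient adaptation reduces the factor to $\min\{\log N,\Delta^{-1}\}^{4/3}$, and monitoring the forgetting factor reduces it to a constant.

The lower bounds of Theorem 3 concern the statistic $S_t$, constant control limits and stable tunings. They do not cover adaptive thresholds or learning rates above $\eta_A$. The setting $\eta=10^{-3}$, $\lambda_0=0.999$ simulated by Jiang and Bodenham lies outside the stable range. The optimal $A$ depends on $\Delta$, and the constants have not been optimized or tested numerically. A gap of at most $(\log\log N)^2$ remains in Theorem 3.

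## 5 Supplementary Material

This section collects some identities and estimates, and then proves Theorems 1–4 in order.

### 5.1 Preliminary estimates

Write

$$
\epsilon_t=1-\lambda_t,\quad w_t=\frac1{W_t},\quad D_t=\nabla\bar Y_t,\quad G_t=\frac{\nabla W_t}{W_t},\quad \tilde G_t=G_{t-1}+\frac1{\lambda_{t-1}},\quad r_t=Y_t-\bar Y_{t-1}.
$$

Both $w_t$ and $G_t$ are $\mathcal F_{t-1}$-measurable. For $t\ge2$, (1) and its derivative give

$$
\bar Y_t=\bar Y_{t-1}+w_tr_t,\qquad G_t=(1-w_t)\tilde G_t,\qquad D_t=(1-w_t)D_{t-1}-w_tG_tr_t. \tag{5}
$$

Unrolling $\nabla W_t=W_{t-1}+\lambda_{t-1}\nabla W_{t-1}$ and its analogue for $M_t$, and differentiating $a_{i,t}$, we obtain

$$
\nabla W_t=\sum_{s=1}^{t-1}a_{s+1,t}W_s,\qquad \nabla M_t=\sum_{s=1}^{t-1}a_{s+1,t}M_s,\qquad G_t=\sum_{i\le t}b_{i,t}\sum_{s=i}^{t-1}\lambda_s^{-1}. \tag{6}
$$

We call the last inner sum the *age* of observation $i$. It is at least $t-i$, and $b_{i,t}\le1/W_t$. Also $\sum_{s=1}^{t-1}a_{s+1,t}\le W_t\le\min(t,A)$. Hence

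$$
(W_t-1)/2\le G_t\le\min(t,A). \tag{7}
$$

Let $\xi_t=Y_t-\mathbb EY_t$, $\bar\xi_t=\sum_ib_{i,t}\xi_i$ and $h=\mu_q-\mu_p$. Then

$$
\bar Y_t=\mu_q-u_th+\bar\xi_t,\qquad D_t=-(\nabla u_t)h+\nabla\bar\xi_t. \tag{8}
$$

For $t\le k$ we have $u_t=1$ and $\nabla u_t=0$. For $t>k$ we have $u_t=(1-w_t)u_{t-1}$ and $\nabla u_t=u_t(1-u_t)(G'-G'')$. Here $G'$ and $G''$ are the weighted mean ages of the pre-change and post-change observations. They satisfy $G'=G_k+\sum_{s=k}^{t-1}\lambda_s^{-1}$, $0\le G''\le G'-G_k$ and $u_tG'\le G_t$. Therefore

$$
u_t(1-u_t)G_k\le\nabla u_t\le\min\Big\{G_t,\ (1-u_t)\Big(G_k+\sum_{s=k}^{t-1}\lambda_s^{-1}\Big)\Big\}. \tag{9}
$$

**Lemma 1.** *(i) With probability at least $1-8N^{-2}$, for all $t\le2N$,*

$$
\|\bar\xi_t\|\le6\sqrt{\Lambda/W_t},\qquad \|\nabla\bar\xi_t\|\le6\sqrt{\Lambda G_t}+6G_t\sqrt{\Lambda/W_t}. \tag{10}
$$

*(ii) Let $v_t$ be $\mathcal F_{t-1}$-measurable vectors and let $\kappa>0$. With probability at least $1-4N^{-3}$, for all intervals $I\subset[1,2N]$,*

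$$
\Big|\sum_{t\in I}\langle v_t,\xi_t\rangle\Big|\le\kappa\sum_{t\in I}\|v_t\|^2+2\Lambda/\kappa.
$$

*Proof.* (i) We use Theorem 3.5 of Pinelis (1994). It shows that a sum of $j$ independent centred Hilbert-valued variables, each of norm at most $2$, has norm at least $x$ with probability at most $2\exp\{-x^2/(8j)\}$. By a union bound, with the stated probability, every sum of $j$ consecutive $\xi_i$ in $[1,2N]$ has norm at most $6\sqrt{\Lambda j}$.

Put $a_{0,t}=0$. The differences $a_{j,t}-a_{j-1,t}$ are nonnegative and sum to one. Summation by parts and Jensen's inequality give

$$
\Big\|\sum_ia_{i,t}\xi_i\Big\|\le6\sum_j(a_{j,t}-a_{j-1,t})\sqrt{\Lambda(t-j+1)}\le6\sqrt{\Lambda W_t}.
$$

This step is pathwise, so the weights may depend on the data. By (6),

$$
\nabla\bar\xi_t=W_t^{-1}\sum_{s<t}a_{s+1,t}W_s\bar\xi_s-G_t\bar\xi_t.
$$

The Cauchy–Schwarz inequality gives $\sum_{s<t}a_{s+1,t}\sqrt{W_s}\le W_t\sqrt{G_t}$, and the second bound follows.

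(ii) Since $|\langle v_t,Y_t\rangle|\le\|v_t\|$, Hoeffding's lemma shows that $\exp\sum_t(\pm2\kappa\langle v_t,\xi_t\rangle-2\kappa^2\|v_t\|^2)$ is a supermartingale from any starting time. It exceeds $N^4$ with probability at most $N^{-4}$. Take a union bound over the sign and the starting time. ∎

The next inequality holds for every data sequence, and it drives the collapse of the memory.

**Lemma 2.** *For $t\ge2$ let $V_t=W_t\|D_t\|^2/\{(1-w_t)G_t\}$. Then $g_t\ge V_t-V_{t-1}-4w_t\tilde G_t$ for $t\ge3$.*

*Proof.* By (5), $D_t/(1-w_t)=D_{t-1}-w_t\tilde G_tr_t$. Take squared norms and use $g_t=-2\langle D_{t-1},r_t\rangle$ to obtain

$$
g_t=V_t-\frac{W_t}{\tilde G_t}\|D_{t-1}\|^2-w_t\tilde G_t\|r_t\|^2.
$$

Now use $\|r_t\|\le2$, $\tilde G_t\ge G_{t-1}$ and $W_t\le W_{t-1}+1\le W_{t-1}/(1-w_{t-1})$. ∎

### 5.2 Proof of Theorem 1

Let $\mathcal E$ be the event on which (10) and the three applications of Lemma 1(ii) made in part (a) hold. Its probability is at least $1-1/N$. We work on $\mathcal E$.

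**Part (a).** Let $e_t=\bar Y_t-\mu$, where $\mu$ is either $\mu_p$ or $\mu_q$. By (8)–(10),

$$
\|e_t\|\le\Delta+6\sqrt{\Lambda/W_t},\qquad \|D_t\|\le G_t\Delta+6\sqrt{\Lambda G_t}+6G_t\sqrt{\Lambda/W_t}. \tag{11}
$$

Taking $\mu=\mathbb EY_t$, we have $g_t=2\langle D_{t-1},e_{t-1}-\xi_t\rangle$. Apply Lemma 1(ii) with $v_t=D_{t-1}$ and $\kappa=1/A$. For every interval $I\subset[2,2N]$,

$$
\sum_{t\in I}g_t\le2\sum_{t\in I}\Big(\|D_{t-1}\|\|e_{t-1}\|+\frac{\|D_{t-1}\|^2}{A}\Big)+4\Lambda A. \tag{12}
$$

Let $\delta$ be a small absolute constant and $L$ a large one, chosen in that order. Put $R=LR_\rho$ and $\bar\epsilon=R/A$. Since $\rho\le2\sqrt A$, we have $\bar\epsilon\le\delta$ when $C_0$ is large.

Suppose that there is a first time $\tau\le2N$ with $\epsilon_\tau>(1+\delta)\bar\epsilon$. Let $s<\tau$ be the last time with $\epsilon_s\le\bar\epsilon$. The projection onto $\ell_2$ is inactive on $(s,\tau]$, so

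$$
\delta R/A<\eta\sum_{t=s+1}^\tau g_t. \tag{13}
$$

We bound the first $J=\lceil C\bar\epsilon^{-1}\log(2R)\rceil$ terms and the remaining terms separately.

*The first $J$ terms.* For $t\le\tau$ we have $W_t\ge\sum_{j=0}^{t-1}(1-2\bar\epsilon)^j\ge c\min(t,1/\bar\epsilon)$. By (7), $G_t\le A$ and $G_t/W_t\le CR$. Since $A\Delta^2=\Lambda\rho^2$, (11) gives

$$
\|D_t\|\|e_t\|+\|D_t\|^2/A\le C\Lambda(\rho^2+R).
$$

By (12), these terms contribute at most $C\Lambda A(1+\rho^2/R)\log(2R)$.

*The remaining terms.* On $(s,\tau)$ we have $\bar\epsilon\le\epsilon_t\le(1+\delta)\bar\epsilon$. The linear recursions for $W_t$ and $\nabla W_t$ therefore contract at rate at least $\bar\epsilon$. Their values never exceed $A=R/\bar\epsilon$ and $A^2=R^2/\bar\epsilon^2$, respectively.

Choose the constant in $J$ large in terms of $\delta$. After $J/2$ steps we have $\bar\epsilon W_t=1+O(\delta)$. After $J/2$ further steps we also have $\bar\epsilon^2\nabla W_t=1+O(\delta)$. Hence, for $s+J\le t\le\tau$,

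$$
\phi_t:=w_t/\bar\epsilon=1+O(\delta),\qquad \chi_t:=w_tG_t=1+O(\delta),
$$

where the implied constants do not depend on $\delta$.

Split $(s+J,\tau]$ at $k$ if necessary. On each piece, let $\mu$ be the common mean of the observations, and put $x_t=e_t/\bar\epsilon$. By (5),

$$
x_t-x_{t-1}=\phi_t(\xi_t-\bar\epsilon x_{t-1}),\qquad D_t-D_{t-1}=-\phi_t\bar\epsilon D_{t-1}-\chi_t(\xi_t-\bar\epsilon x_{t-1}).
$$

In the manner of the perturbed Lyapunov function method (Kushner and Yin, 2003), define

$$
\Phi_t=\tfrac58\|x_t\|^2+\langle x_t,D_t\rangle+\tfrac18\|D_t\|^2,\qquad Q_t=\|x_t\|^2+\|D_t\|^2.
$$

Expand $g_t+\Phi_t-\Phi_{t-1}$ as a polynomial in $\xi_t$, taking $\delta$ small.

- The quadratic term is $(\tfrac58\phi_t^2-\phi_t\chi_t+\tfrac18\chi_t^2)\|\xi_t\|^2=(-\tfrac14+O(\delta))\|\xi_t\|^2\le0$.
- The linear term is $\langle v_t,\xi_t\rangle$. Its coefficient $v_t$ is defined and $\mathcal F_{t-1}$-measurable for every $t$, and $\|v_t\|^2\le CQ_{t-1}$ on the present range.
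- The constant term is
$$
-\tfrac14\bar\epsilon\big(\|x_{t-1}\|^2-\langle x_{t-1},D_{t-1}\rangle+\|D_{t-1}\|^2\big)+O(\delta\bar\epsilon Q_{t-1})\le-\tfrac1{16}\bar\epsilon Q_{t-1}.
$$

Thus $g_t+\Phi_t-\Phi_{t-1}\le\langle v_t,\xi_t\rangle-c\bar\epsilon\|v_t\|^2$. By Lemma 1(ii) with $\kappa=c\bar\epsilon$, the right side sums to at most $C\Lambda/\bar\epsilon\le C\Lambda A$ on each piece. By (11),

$$
|\Phi_t|\le CQ_t\le C(\Delta^2+\Lambda\bar\epsilon)/\bar\epsilon^2\le C\Lambda A.
$$

The remaining terms therefore contribute at most $C\Lambda A$.

Since $\eta\le1/(\Lambda A^2)$, (13) now implies $\delta R\le C(1+\rho^2/R)\log(2R)$. This is false for $R=LR_\rho$ with $L$ large, which proves the second claim of (a). For $t\le k$ and $\mu=\mu_p$, (11) holds with $\Delta=0$. The same argument with $\rho=0$ proves the first claim.

It follows from (a) and (7) that, for $A\le t\le2N$,

$$
\lambda_t>\frac12,\qquad \frac1A\le w_t\le\frac{CR_\rho}{A}\le\frac1{16},\qquad\text{and}\qquad w_t\le\frac CA,\ \ G_t\ge cA\ \text{ if }t\le k. \tag{14}
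$$

**Part (b).** Let $j=\lfloor c'm\rfloor\le A$, with $c'$ a small absolute constant. We show by induction that $W_t\ge W_k/2$ on $[k,k+j]$.

Suppose this holds up to some $t<k+j$. For $k\le s\le t$ we have $1-u_s\le Cj/A$, so $\nabla u_s\le Cj$ by (9). Since $\rho\ge1$, (8) and (10) give

$$
\|D_s\|\le C(\Delta j+\sqrt{\Lambda A}),\qquad \|e_s\|\le C\Delta.
$$

By (12), the sum of the gradients over any subinterval of $(k,t]$ is at most $C(\Delta^2j^2+\Lambda A)$. Sum (2) from time $k$ or from the last visit to $\ell_2$, whichever is later. This gives $\epsilon_s\le C/A+C\rho^2j^2/A^3$ for $k\le s\le t$. Hence

$$
\sum_{s=k}^t\epsilon_s\le Cj/A+C(j/m)^3\le\tfrac12,
$$

and so $W_{t+1}\ge W_k\prod_{s=k}^t\lambda_s\ge W_k/2$.

**Part (c).** Let $k<t\le2N$ and $u_t\ge1/16$. Then $\sum_{s=k+1}^tw_s\le\log16$. By (10) and (14), $V_k\le C\Lambda A$, and the projection onto $\ell_1$ is never active. Summing Lemma 2 and using $\tilde G_s\le A+2$ gives

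$$
\epsilon_t\ge\eta_AV_t-C/A.
$$

By (7) and (10), $\|\nabla\bar\xi_t\|\le12A\sqrt{\Lambda/W_t}$. Together with (8), (9) and $G_k\ge cA$, this yields

$$
V_t\ge W_t\|D_t\|^2/A\ge c\Delta^2AW_t(1-u_t)^2-C\Lambda A.
$$

Since $\epsilon_t\ge1/A$, the error terms can be absorbed, and

$$
\epsilon_t\ge c(\rho/A)^2W_t(1-u_t)^2\qquad\text{whenever }u_t\ge1/16. \tag{15}
$$

Put $y_t=(1-u_t)/u_t$ and $z_t=y_t-y_{t-1}$. Then $y_k=0$. For $t>k$ we have $z_t=1/(u_tW_t)\ge1/A$ and $z_{t+1}=z_t/\lambda_t$. While $y_t\le15$, (15) gives

$$
z_{t+1}-z_t\ge\epsilon_tz_t\ge c(\rho/A)^2y_t^2.
$$

This is a discrete form of the inequality $y''\ge cy^2$, whose increasing positive solutions blow up in finite time. Multiplying by $z_{t+1}+z_t\ge2(y_t-y_{t-1})$ gives

$$
z_{t+1}^2-z_t^2\ge c(\rho/A)^2(y_t^3-y_{t-1}^3).
$$

Summing, we obtain

$$
z_{t+1}\ge c(\rho/A)\,y_t^{3/2}\qquad\text{while }y_t\le15. \tag{16}
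$$

Since $z_t\ge1/A$, the sequence $y_t$ reaches $\rho^{-2/3}$ within $m+1$ steps. By (16), from the level $2^i\rho^{-2/3}$ it reaches twice that level, or exceeds $15$, within $C2^{-i/2}m+1$ steps. At most $C\log(3+\rho)\le Cm$ doublings are needed. Thus $y_t>15$, which means $u_t<1/16$, by time $k+Cm\le2N$.

Finally, if $1/8\le u_{t-1}\le3/4$, then $1/3\le y_{t-1}\le7$. By (16), $w_t=u_tz_t\ge c\rho/A$. ∎

### 5.3 Proof of Theorem 2

Under $\mathbb P_\infty$ and on $\mathcal E$, (10) and (14) give $|S_t-\theta_p|\le2\|\bar\xi_t\|\le C_1\sqrt{\Lambda/A}$ for $A\le t\le2N$. This proves the false alarm bound.

Call time $t$ *regular* if (10) and the bounds of Theorem 1(a) hold at all times up to $t$. This event belongs to $\mathcal F_t$. If $t-1$ is regular and $t\ge A$, then $w_t$ satisfies (14).

Put $Z_t=S_t-\theta_p$, $e_t=\bar Y_t-\mu_q$ and $F_t=\theta_q-\theta_p-\|e_{t-1}\|^2$. For $t>k$, (5) gives the identity

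$$
Z_t-Z_{t-1}=w_t(F_t-Z_{t-1})+2w_t\langle\bar Y_{t-1},\xi_t\rangle+w_t^2\|r_t\|^2. \tag{17}
$$

Suppose that $t-1\ge k$ is regular. Since $\log(3+\rho)\le C\Lambda$, we have $w_t\le CR_\rho/A\le CB$. If $C_2$ is large, we also have

$$
\|\bar\xi_{t-1}\|^2\le C\Delta^2R_\rho/\rho^2\le10^{-4}\Delta^2.
$$

By (8), $\|e_{t-1}\|$ is then within $\Delta/100$ of $u_{t-1}\Delta$.

Let $U=[1/2,3/4]$ if $\theta_q-\theta_p\le\Delta^2/8$, and let $U=[1/8,1/4]$ otherwise. When $u_{t-1}\in U$, we have $F_t\le-\Delta^2/20$ in the first case and $F_t\ge\Delta^2/20$ in the second.

Let $n=\lfloor Cm\rfloor$ if $\eta=\eta_A$, with $C$ from Theorem 1(c), and let $n=\lfloor3A\rfloor$ if $\eta=0$. Call a step $t\in(k,k+n]$ *active* if $u_{t-1}\in U$, $T\ge t$ and $t-1$ is regular. This event belongs to $\mathcal F_{t-1}$, and the active steps are consecutive. Write $\sum'$ for a sum over them.

We have $\sum'w_t\le\log16$. On active steps $|Z_{t-1}|\le B$ and $|Z_t|\le B+4w_t\le CB$. By (17),

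$$
\mathbb E_k[Z_t-Z_{t-1}\mid\mathcal F_{t-1}]=w_tF_t+O(Bw_t).
$$

The sum $\sum'(Z_t-Z_{t-1})$ telescopes and is $O(B)$. Since $F_t$ has a fixed sign,

$$
\mathbb E_k\sum\nolimits'w_t|F_t|\le CB. \tag{18}
$$

Next, sum the identity $(Z_t-Z_{t-1})^2=Z_t^2-Z_{t-1}^2-2Z_{t-1}(Z_t-Z_{t-1})$ over the active steps. Taking expectations and using (18) gives

$$
\mathbb E_k\sum\nolimits'(Z_t-Z_{t-1})^2\le CB^2.
$$

Since $\|Y_t\|=1$, the variable $Z_t$ equals $2w_t(1-w_t)\langle\bar Y_{t-1},Y_t\rangle$ plus an $\mathcal F_{t-1}$-measurable term. On active steps, this inner product has conditional standard deviation at least $\sqrt{\nu_q}-\|e_{t-1}\|\ge\sqrt{\nu_q}-\Delta$. Therefore

$$
\mathbb E_k\sum\nolimits'w_t^2\le CB^2/\nu_q\qquad\text{if }\Delta\le\sqrt{\nu_q}/2. \tag{19}
$$

On $\mathcal E\cap\{T>k+n\}$, the sequence $u_t$ crosses all of $U$ by time $k+n$. This follows from Theorem 1(c) when $\eta=\eta_A$, and from $w_t\ge1/A$ when $\eta=0$. Since $u_{t-1}-u_t\le w_t\le1/16$, we obtain $\sum'w_t\ge1/16$.

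On this event it follows that $\sum'w_t|F_t|\ge c\Delta^2$. When $\eta=\eta_A$, Theorem 1(c) also gives $\sum'w_t^2\ge c\rho/A$. By Markov's inequality, (18) bounds the probability of the event by

$$
CB/\Delta^2\le C/(\rho\Delta).
$$

When $\eta=\eta_A$ and $\Delta\le\sqrt{\nu_q}/2$, (19) bounds it by

$$
CB^2A/(\rho\nu_q)\le C\Lambda/(\rho\nu_q).
$$

If $\Delta>\sqrt{\nu_q}/2$, then $1/\Delta\le2\Lambda/\nu_q$, so the second bound follows from the first. ∎

### 5.4 Proof of Theorem 3

We choose small constants $c_1,c_2,c_3$ depending on $\nu$, then $C_0$ large, and then $\Delta_0$ small. The last choice makes $N$ and $\Lambda$ as large as we need. Within the proof, $c$ and $C$ remain absolute.

**Upper bounds.** Let $L$ be large in terms of $\alpha$ and $\nu$. Apply Theorem 2 with $A=\rho^2\Lambda/\Delta^2$. For $n_{\rm fix}$, take $\eta=0$ and $\rho=L/\Delta$. For $n_{\rm ad}$, take $\eta=\eta_A$ and $\rho=L\min\{\Lambda,1/\Delta\}$. These tunings are stable because $\Lambda/\Delta_0^2\le A\le L^2\Lambda N^{4/C_0}$. The bounds follow from (4).

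**Lower bounds.** Fix a stable tuning and an interval $\mathcal I$ with $\mathbb P_\infty(T\le N)\le\alpha$. Put $B_0=c_1\sqrt{\Lambda/A}$ and $\zeta_t=\langle\mu_p,\bar\xi_t\rangle$, so that

$$
\zeta_t=(1-w_t)\zeta_{t-1}+w_t\langle\mu_p,\xi_t\rangle.
$$

*Step 1: the interval $\mathcal I$ contains $[\theta_p-B_0,\theta_p+B_0]$.* We work under $\mathbb P_\infty$, where $S_t-\theta_p=2\zeta_t+\|\bar\xi_t\|^2$. At regular times $t\ge A$ we have $\|\bar\xi_t\|^2\le C\Lambda/A\le B_0$. It is therefore enough to show that each of $\zeta_t$ and $-\zeta_t$ exceeds $B_0$ at a regular time in $[N/2,N]$, with probability greater than $1/2$. The two arguments are identical, and we treat $\zeta_t$.

Let $t_0=\lceil N/2\rceil$. Let $\sigma$ be the first $t\ge t_0$ such that $\zeta_t>B_0$, or $t$ is not regular, or $t=N$. Put $\kappa=16B_0A/\nu$. For $t_0<t\le\sigma$ and $c_1$ small, (10) and (14) give

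$$
\kappa w_t\le1,\qquad \kappa|\zeta_{t-1}|\le\Lambda/8,\qquad x:=\kappa w_tB_0\le1/4.
$$

We have $\exp(y)\ge1+y+y^2/4$ for $|y|\le2$, and $\kappa^2w_t^2\nu/4\ge4x$ because $w_t\ge1/A$. Hence

$$
\mathbb E_\infty[\exp(\kappa\zeta_t)\mid\mathcal F_{t-1}]\ge(1-x)(1+4x)\exp(\kappa\zeta_{t-1})\ge(1+2x)\exp(\kappa\zeta_{t-1}).
$$

Here $2x\ge32B_0^2/\nu\ge1/A$. At each step in $(t_0,\sigma]$, the process $\exp(\kappa\zeta_t)$ thus gains at least $N^{-1/8}/A$ in conditional expectation. During these steps it stays below $CN^{1/8}$. Summing gives

$$
\mathbb E_\infty(\sigma-t_0)\le CAN^{1/4}\le CN^{3/4}.
$$

So $\mathbb P_\infty(\sigma=N)\le CN^{-1/4}$. An irregular time occurs with probability at most $1/N$, and the claim follows.

*Step 2: a maximal inequality.* Now work under $\mathbb P_k$ with $k=N$, and let $n\le N$. Suppose that $\bar w$ is a number such that $w_t\le\bar w$ for $k<t\le k+n$ on $\mathcal E$. We claim that

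$$
\mathbb P_k\Big(\mathcal E,\ \max_{k<t\le k+n}|\zeta_t|\ge B_0/4\Big)\le\frac{C}{c_1^2\Lambda}+2(1+n\bar w)\exp\Big(-\frac{B_0^2}{32\bar w}\Big). \tag{20}
$$

If $A\le t\le k$ and $t-1$ is regular, then

$$
\mathbb E_k[\zeta_t^2\mid\mathcal F_{t-1}]\le(1-1/A)\zeta_{t-1}^2+C/A^2.
$$

Since $k\ge A^2$, iteration gives $\mathbb E_k[\zeta_k^2;\,k\text{ regular}]\le C/A$. By Chebyshev's inequality, the first term of (20) accounts for the event $|\zeta_k|>B_0/8$.

When $w_t\le\bar w$, Hoeffding's lemma and convexity give, for every real $\kappa$,

$$
\begin{aligned}
\mathbb E_k[\exp(\kappa\zeta_t)\mid\mathcal F_{t-1}]&\le\exp\{(1-w_t)\kappa\zeta_{t-1}+w_t\kappa^2\bar w/2\}\\
&\le\exp(\kappa\zeta_{t-1})+\bar w\exp(\kappa^2\bar w/2).
\end{aligned}
$$

Start on the event $|\zeta_k|\le B_0/8$. Stop at time $k+n$, or when $|\zeta_t|\ge B_0/4$, or just before $w_t>\bar w$, whichever comes first. Optional stopping with $\kappa=\pm B_0/(4\bar w)$ gives the second term of (20).

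*Step 3: conditions for a missed change.* By (3) and (8),

$$
|S_t-\theta_p|\le2|\zeta_t|+(1-u_t)\Delta^2+2\Delta\|\bar\xi_t\|+\|\bar\xi_t\|^2.
$$

On $\mathcal E$ and for $k<t\le k+n$, we have $1-u_t\le\min(1,n\bar w)$ and $\|\bar\xi_t\|\le6\sqrt{\Lambda\bar w}$. Suppose that

$$
\Delta^2\min(1,n\bar w)+12\Delta\sqrt{\Lambda\bar w}+36\Lambda\bar w\le B_0/2 \tag{21}
$$

and

$$
(1+n\bar w)\exp\{-B_0^2/(32\bar w)\}\le1/20. \tag{22}
$$

Then Steps 1 and 2 give $\mathbb P_k(k<T\le k+n)<1/2$. Also $\mathbb P_k(T\le k)\le\alpha\le1/4$. Hence $\mathbb P_k(T>k+n)>\alpha$, and delay $n$ is not attained.

*Step 4: verification.* Let $\rho_*=\min\{\Lambda/\log^{3/2}\Lambda,\ 1/\Delta\}$. Take

$$
n=\lfloor c_3\Lambda/\Delta^4\rfloor\ \text{ for }n_{\rm fix},\qquad n=\lfloor c_3\rho_*^{4/3}\Lambda/\Delta^2\rfloor\ \text{ for }n_{\rm ad}.
$$

In both cases $n\le c_3\Lambda/\Delta^4\le\Lambda N^{4/C_0}$.

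Suppose first that $\eta=0$, or $\rho\le1$, or $\rho\ge\max(1,c_2\rho_*)$. Then we may take $\bar w=C/A$. This is immediate for $\eta=0$, and follows from (14) for $\rho\le1$. In the remaining case it follows from Theorem 1(b), because $n\le c_3c_2^{-4/3}m$.

Now $B_0^2/\bar w\ge cc_1^2\Lambda$, so (22) holds for $C_0$ large. The last two terms of (21) sum to at most $C(\Delta+C_0^{-1/2})\sqrt{\Lambda/A}\le B_0/4$. The first term is at most

$$
C\min\Big\{\rho\Delta,\ \frac{n\Delta^3}{\rho\Lambda}\Big\}\sqrt{\Lambda/A}\le C\sqrt{n\Delta^4/\Lambda}\,\sqrt{\Lambda/A}\le C\sqrt{c_3}\,\sqrt{\Lambda/A}\le B_0/4.
$$

This proves (21), and completes the proof for $n_{\rm fix}$.

For $n_{\rm ad}$ it remains to treat $1<\rho<c_2\rho_*$. By (14), we may take $\bar w=CR_\rho/A$. Since $\rho\le c_2/\Delta$,

$$
\Delta^2\le c_2\sqrt{\Lambda/A},\qquad \Lambda\bar w\le C\Delta\sqrt{\log(3+1/\Delta)}\,\sqrt{\Lambda/A}.
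$$

The middle term of (21) is at most $\Delta^2+36\Lambda\bar w$, so (21) holds.

Next, $R_\rho\le3c_2\Lambda/\log\Lambda$ and $A\ge\Lambda/\Delta^2$. Hence $n\bar w\le\Lambda^3$, and

$$
\frac{B_0^2}{32\bar w}\ge\frac{cc_1^2}{c_2}\log\Lambda\ge4\log\Lambda
$$

for $c_2$ small. This proves (22). ∎

### 5.5 Proof of Theorem 4

Let $C_3$ be the constant in the first bound of Theorem 1(a). On $\mathcal E$ we have $T^\lambda>\min(k,2N)$, which controls false alarms.

Let $j=\lceil LA/\rho\rceil$, with $L$ a large absolute constant, and put $t=k+j$. Suppose that $\mathcal E$ holds and $T^\lambda>t$. Then $1/A\le w_s\le C/A$ for $k<s\le t$. If $C_4$ is large in terms of $L$, it follows that $u_t\ge1/16$ and $1-u_t\ge j/(2A)$. By (15),

$$
\frac{C_3}{A}\ge\epsilon_t\ge\frac{c\rho^2j^2}{A^3}\ge\frac{cL^2}{A}.
$$

This is false for $L$ large. Hence $T^\lambda\le k+j$ on $\mathcal E$, and $j\le CA/\rho=C\rho\Lambda/\Delta^2$. ∎
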